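# Sample-and-Aggregate Without Splitting the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider private evaluation of a black-box function $f$ with an arbitrary output space and an arbitrary notion of accuracy. Sample-and-aggregate works at this level of generality, since it passes $m$ values of $f$ to any private aggregator. However, each of those values is computed from a $1/m$ fraction of the data. The evaluators of Linder et al. and of Afzali, Ashtiani and Smith call $f$ on almost the whole dataset, but they are built for intervals and convex hulls.

We show that every private aggregator can be run on almost the whole dataset. If $f$ has $k$ possible outputs and the aggregator takes $m$ inputs, we obtain $(\varepsilon,\delta)$-differential privacy while withholding only $O(m\log k\,\log(1/\delta)/\varepsilon^2)$ records from each call to $f$. Hence black-box evaluation and private aggregation are equivalent for every task, up to a factor of $\log k$ and the privacy parameters. A lower bound of $\Omega(m\log k/\varepsilon^2)$ shows that this reduction is optimal up to the factor $\log(1/\delta)$.

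The main tool is a distribution on the values of $f$ near the dataset that is stable in Hellinger distance for every $f$. It also determines the number of deletions needed to make an arbitrary function $\rho$-stable in total variation, which is $\Theta(\log k/\rho^2)$ when $k\ge\mathrm{poly}(1/\rho)$.

## 1 Introduction

Differential privacy [DMNS06] allows a curator to publish the result of a computation while bounding the influence of each record. Often the computation is a program $f:\mathcal U^*\to\mathcal Y$ supplied by an analyst, and the curator can do nothing with it except run it. Privacy must then hold for every $f$. There are two general approaches that run $f$ only on subsets of the dataset $S$.

The first is *sample-and-aggregate* [NRS07]. The curator splits $S$ into $m$ blocks, runs $f$ on each, and passes the results to a private *aggregator*. Any private algorithm can serve as the aggregator, so the method applies to clusterings, covariance matrices and classifiers alike [NRS07, AL22, PAE+17]. Its cost is multiplicative: if $f$ needs $h$ records to be accurate, the curator needs $mh$.

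The second approach runs $f$ only on the *down-neighborhood*
$$N^{\downarrow}_\lambda(S)=\{T\subseteq S:\ |S\setminus T|\le\lambda\},$$
where the *depth* $\lambda$ does not depend on $|S|$. Its cost is additive, since $h+\lambda$ records suffice. For real-valued $f$, Linder, Raskhodnikova, Smith and Steinke [LRSS25] privately return a number between the extremes of $f(N^{\downarrow}_\lambda(S))$. For finite $\mathcal Y\subseteq\mathbb R^d$, Afzali, Ashtiani and Smith [AAS26] return a point in the convex hull of this set at depth $\tilde O(d^{2.5}8^{\log^*|\mathcal Y|}\log(1/\delta)/\varepsilon)$. They observe that this makes the cost of sample-and-aggregate additive for one particular aggregator, the private center point.

These evaluators rely on the order of the real line or on Helly's theorem. It is natural to ask whether the additive cost comes from such structure or is available for all aggregators. The obvious ways to combine the two approaches fail.

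**Example 1.1.** Let $f(T)=1$ if Alice's record is in $T$, and $f(T)=0$ otherwise. Suppose we give the aggregator the values of $f$ on $m$ random members of $N^{\downarrow}_\lambda(S)$. If $S$ is large and contains Alice, then with high probability all $m$ values are $1$. Without Alice they are all $0$. Sampling uniformly from the distinct values does little better, since Alice still changes half of the inputs.

This leads to the following problem.

> Given any private aggregator $\mathcal B$ and any black box $f$, choose $y_1,\dots,y_m\in f(N^{\downarrow}_\lambda(S))$ so that $\mathcal B(y_1,\dots,y_m)$ is private with respect to $S$.

A solution preserves every guarantee of the form "if all inputs are good, then the output is good."

### 1.1 Our contributions and techniques

We solve this problem with no assumption on the structure of $\mathcal Y$.

**Theorem 1.2 (Informal version of 2.2).** *Let $|\mathcal Y|=k$. Every $(1,\delta)$-private aggregator with $m$ inputs can be run by an $(\varepsilon,\delta)$-private evaluator at depth*
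$$\lambda=O\!\left(\frac{m\log k\,\log(1/\delta)}{\varepsilon^2}\right).$$

Thus, at fixed privacy parameters, each block of sample-and-aggregate costs a number of deleted records proportional to the bit length of the output of $f$. The amount of data that $f$ needs plays no role. The evaluator does not inspect the aggregator, which may be interactive. We also give versions for pure privacy and for infinite ranges.

Conversely, every evaluator yields an aggregator. The two problems are therefore equivalent up to the overhead above, and we show that this overhead is necessary.

**Theorem 1.3 (Informal version of 5.3).** *There are tasks that a purely private aggregator solves with $m$ inputs, but for which every $(\varepsilon,\delta)$-private evaluator needs depth $\Omega(m\log k/\varepsilon^2)$.*

The upper bound rests on a statement that does not mention privacy.

**Theorem 1.4 (Informal version of 3.2).** *For every $f$ there are distributions $p_S$, supported on $f(N^{\downarrow}_\lambda(S))$, such that neighboring datasets have distributions at squared Hellinger distance $O(\log k/\lambda)$.*

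To construct $p_S$, we put weights on $\mathcal Y$. Each large subset $T\subseteq S$ demands a certain total weight on the values that $f$ takes below $T$, and the demand grows geometrically with $|T|$. We take the feasible weights of least Euclidean norm and sample in proportion to their squares. Adding a record only adds demands, and a slight rescaling of the old weights meets all of them. The optimal norm therefore barely changes, and so the optimal direction barely changes.

The evaluator draws its $m$ values independently from $p_S$. These draws are not private, because a rare value may reveal a record completely. We split the change in $p_S$ into two parts. The part with large likelihood ratios has little mass and is hidden by the aggregator. The remaining part is hidden by the randomness of sampling.

For the lower bound, we build a function whose values stay correlated with a secret even after half of the secret's bits have been deleted. This is possible because the dataset also identifies the secret through one *absent* record.

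We give three applications in Section 6.

*Total variation stability.* Any function can be made $\rho$-stable in total variation by running it on a suitably chosen subset that omits $O(\log k/\rho^2)$ records. This is tight up to constants.

*Dimension-free geometry.* For $\mathcal Y\subseteq\mathbb R^d$, one can privately approach the convex hull of [AAS26] to within any fixed fraction of its diameter. The depth is polylogarithmic in $|\mathcal Y|$ and has no further dependence on $d$.

*Many questions about one model.* An analyst can ask $Q$ adaptive questions about the output of $f$ at a depth that grows only as $\log Q$.

Our results have limits. They do not improve the bound of [AAS26] for exact membership in the convex hull over large grids. Our bound for pure privacy is quadratic in $m$, and we do not know whether that is necessary. Like the evaluators of [LRSS25, AAS26], ours makes $|S|^{O(\lambda)}$ queries.

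### 1.2 Related work

Private evaluation of black boxes was first studied explicitly by Jha and Raskhodnikova [JR13]. Evaluators that query only subsets of the data were given in [CD20, KL23] under a claimed sensitivity bound, and in [FDY22] for monotone functions. Ghazi et al. [GKK+23] use stability under deletions to obtain user-level privacy. The closest works are [LRSS25] and [AAS26]. From them we take the model, the noisy size cutoff, and the idea of collecting the values of $f$ on all subsets above that cutoff.

Steinke and Steinke [SS26] interpolate between disjoint blocks and down-neighborhoods for scalar outputs. They point out that one record can affect most of the values computed on overlapping subsets, and for this reason they use a special-purpose aggregator. Brown et al. [BLMS26] give efficient algorithms for monotone scalar statistics. We know of no earlier method with additive cost that accepts an arbitrary aggregator.

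A small gap between aggregation and evaluation follows from earlier work. An interior point can be found with $\tilde O(\log^*k)$ inputs, whereas quasi-concave optimization has error $\tilde\Theta(2^{\log^*k})$ [CLN+23] and reduces to evaluation [AAS26]. Theorem 1.3 shows that the gap can be as large as $\log k$.

Subsampling and other ensembling methods also stabilize arbitrary algorithms [SBW24, BS26]. Our sampler differs in that it weights the subsets according to the values of $f$. This gives worst-case stability with a number of deletions independent of $|S|$.

**Paper organization.** Section 2 gives the definitions and main upper bounds. Section 3 constructs the sampler, and Section 4 turns it into an evaluator. Section 5 presents the equivalence and the lower bound. Section 6 contains the applications. The appendices contain all remaining proofs.

## 2 Private black-box evaluation with an aggregator

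Datasets are finite multisets over a domain $\mathcal U$. Two datasets are neighbors if one is obtained from the other by adding a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$
for all neighbors $S,S'$ and events $E$.

An *aggregator* is a randomized map $\mathcal B:\mathcal Y^m\to\Omega$ into any measurable space. Its privacy is defined with respect to replacing one of its $m$ inputs. Logarithms are natural. Unless stated otherwise, $|\mathcal Y|=k\ge2$.

**Definition 2.1 (Evaluator).** An *$(\varepsilon,\delta)$-DP evaluator of depth $\lambda$* receives a dataset $S$ and oracle access to $f:\mathcal U^*\to\mathcal Y$. It queries $f$ only on $N^{\downarrow}_\lambda(S)$ and is $(\varepsilon,\delta)$-DP in $S$ for every $f$. It *runs $\mathcal B$* if it selects $y_1,\dots,y_m\in f(N^{\downarrow}_\lambda(S))$ and returns $\mathcal B(y_1,\dots,y_m)$, using fresh randomness for $\mathcal B$.

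**Theorem 2.2 (Approximate DP).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, and let $\mathcal B$ be a $(1,\delta)$-DP aggregator with $m$ inputs. There is an $(\varepsilon,\delta)$-DP evaluator that always runs $\mathcal B$ and has depth*
$$\lambda=O\!\left(\frac{m\log k\,\log(1/\delta)}{\varepsilon^2}\right).$$
*The distribution of $y_1,\dots,y_m$ does not depend on $\mathcal B$.*

**Theorem 2.3 (Pure DP).** *Let $\varepsilon\in(0,1]$ and $\beta\in(0,1)$, and let $\mathcal B$ be a $(1,0)$-DP aggregator with $m$ inputs. There is an $(\varepsilon,0)$-DP evaluator that runs $\mathcal B$ with probability at least $1-\beta$ and has depth*
$$\lambda=O\!\left(\frac{m^2\log k}{\varepsilon^2}+\frac{\log(1/\beta)}{\varepsilon}\right).$$

Under approximate privacy, only the number of values that $f$ takes near $S$ matters. The analyst can propose a bound on this number, and privacy does not depend on the bound being true.

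**Theorem 2.4 (Arbitrary ranges).** *Let $\mathcal Y$ be any set, let $k\ge2$ be an integer, and let $\varepsilon,\delta,\mathcal B$ be as in Theorem 2.2. There is an $(\varepsilon,\delta)$-DP evaluator of depth $\lambda=O(m\log k\log(1/\delta)/\varepsilon^2)$ that either runs $\mathcal B$ or returns $\bot$. It never returns $\bot$ when $|f(N^{\downarrow}_\lambda(S))|\le k$.*

## 3 Stable sampling from the down-neighborhood

For finitely supported distributions $p$ and $q$, let
$$H^2(p,q)=\tfrac12\sum_y\left(\sqrt{p(y)}-\sqrt{q(y)}\right)^2=1-\sum_y\sqrt{p(y)q(y)}.$$
Recall that $\mathrm{TV}(p,q)\le\sqrt{2H^2(p,q)}$.

Fix $f$ and a cutoff $h\ge1$, and write
$$K_h(T)=\{f(U):\ U\subseteq T,\ |U|\ge h\}.$$
We use only two properties of these sets. First, $K_h(T)$ is nonempty when $|T|\ge h$. Second, $K_h(T)\subseteq K_h(T')$ when $T\subseteq T'$. For $w\in\mathbb R^{\mathcal Y}$ and $A\subseteq\mathcal Y$, write $w(A)=\sum_{y\in A}w(y)$.

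**Definition 3.1 (The sampler).** Fix $\eta\in(0,1]$ and let $b_j=(1+\eta)^j-1$. For $|S|>h$, define
$$W_h(S)=\left\{w\in\mathbb R_{\ge0}^{\mathcal Y}:\ w(K_h(T))\ge b_{|T|-h}\ \text{ for all }T\subseteq S\text{ with }|T|\ge h\right\}.$$
Let $w_S$ be the point of $W_h(S)$ with the least Euclidean norm, and set
$$p_{h,S}(y)=\frac{w_S(y)^2}{\|w_S\|^2}.$$

The set $W_h(S)$ is nonempty, closed and convex, and it does not contain $0$. Hence $p_{h,S}$ is well defined. Setting the coordinates outside $K_h(S)$ to zero preserves every constraint, so $p_{h,S}$ is supported on $K_h(S)$. Computing it requires $f$ only on subsets of $S$ of size at least $h$.

**Theorem 3.2 (Stability).** *Let $L=\lceil2\log(k+1)/\eta\rceil$. If $S$ and $S'$ are neighbors and both have size at least $h+L$, then*
$$H^2(p_{h,S},p_{h,S'})\le2\eta.$$

*Proof.* By symmetry, assume that $S'$ is $S$ with a record $u$ added.

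*Step 1: the feasible set shrinks.* Every constraint for $S$ is a constraint for $S'$, so $w_{S'}\in W_h(S)$. The first-order optimality condition for $w_S$ gives
$$\langle w_S,w_{S'}\rangle\ge\|w_S\|^2.\tag{3.1}$$

*Step 2: rescaling restores feasibility.* Let $v=(1+\eta)w_S+\eta\mathbf 1$, where $\mathbf 1$ is the all-ones vector. We claim that $v\in W_h(S')$.

Take $T\subseteq S'$ with $|T|=h+j$. The constraint is trivial if $j=0$. Otherwise, remove one record from $T$, choosing a copy of $u$ if there is one. This gives $T^-\subseteq S$ with $|T^-|=h+j-1$. Since $K_h(T)$ is nonempty and contains $K_h(T^-)$,
$$v(K_h(T))\ge(1+\eta)b_{j-1}+\eta=b_j.$$

*Step 3: the added term is small.* Since $\log(1+\eta)\ge\eta/2$, we have $b_L\ge k$. The constraint for $T=S$ and Cauchy–Schwarz give
$$\sqrt k\,\|w_S\|\ge w_S(K_h(S))\ge k.$$
Thus $\|\mathbf 1\|=\sqrt k\le\|w_S\|$, and Step 2 yields
$$\|w_{S'}\|\le\|v\|\le(1+2\eta)\|w_S\|.\tag{3.2}$$

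Combining (3.1) and (3.2),
$$1-H^2(p_{h,S},p_{h,S'})=\frac{\langle w_S,w_{S'}\rangle}{\|w_S\|\,\|w_{S'}\|}\ge\frac1{1+2\eta}\ge1-2\eta.\qquad\blacksquare$$

## 4 Black-box evaluation using any aggregator

We now show that Hellinger stability is enough for privacy. Fix an aggregator $\mathcal B$ with $m$ inputs. For a finitely supported distribution $p$, let $P_p$ be the law of $\mathcal B(y_1,\dots,y_m)$ when the $y_i$ are drawn independently from $p$.

The first lemma is a version of an inequality of Karwa and Vadhan [KV18].

**Lemma 4.1.** *Let $\mathcal B$ be $(1,\delta)$-DP with $\delta\ge0$, and let $\tau=\mathrm{TV}(p,r)$. For every event $E$,*
$$P_p(E)\le e^{2m\tau}\left(P_r(E)+m\tau\delta\right).$$

Used alone, this lemma leads to a depth quadratic in $m$. The next lemma gives a linear dependence. Its proof splits the change of distribution according to the likelihood ratio, as in the analysis of private hypothesis tests by Canonne et al. [CKM+19].

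**Lemma 4.2.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, and let $\mathcal B$ be $(1,\delta)$-DP. If*
$$H^2(p,q)\le\frac{\varepsilon^2}{2500\,m\log(4/\delta)},$$
*then $P_p(E)\le e^{\varepsilon/2}P_q(E)+\delta/2$ for every event $E$.*

Both lemmas are proved in Appendix B.

It remains to choose the cutoff. Following [AAS26], we use truncated Laplace noise $\mathrm{TLap}(\varepsilon_0,\delta_0)$, whose magnitude is at most $R(\varepsilon_0,\delta_0)$ (Fact A.1).

> **Algorithm 1: Evaluator for an aggregator $\mathcal B$**
>
> **Input:** a dataset $S$, an oracle $f$, and parameters $\eta,\varepsilon_0,\delta_0$.
>
> 1. Set $L=\lceil2\log(k+1)/\eta\rceil$ and $R=R(\varepsilon_0,\delta_0)$.
> 2. Draw $Z\sim\mathrm{TLap}(\varepsilon_0,\delta_0)$ and set $h=\lfloor|S|+Z-R\rfloor-L-1$.
> 3. If $h\le0$, set $y_1=\dots=y_m=f(\emptyset)$. Otherwise, draw $y_1,\dots,y_m$ independently from $p_{h,S}$.
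> 4. Return $\mathcal B(y_1,\dots,y_m)$.

*Proof of Theorem 2.2.* Run Algorithm 1 with
$$\varepsilon_0=\frac\varepsilon2,\qquad\delta_0=\frac\delta2,\qquad\eta=\frac{\varepsilon^2}{5000\,m\log(4/\delta)}.$$
Let $\lambda=\lceil L+2R+2\rceil$, which has the stated order. Since $|Z|\le R$, every run satisfies
$$L+1\le|S|-h\le\lambda.\tag{4.1}$$
If $h\ge1$, all queries are to subsets of size at least $h$, and these lie in $N^{\downarrow}_\lambda(S)$. If $h\le0$, then $|S|\le\lambda$ and $\emptyset\in N^{\downarrow}_\lambda(S)$. In both cases every $y_i$ belongs to $f(N^{\downarrow}_\lambda(S))$.

For privacy, fix neighbors $S,S'$ and a cutoff $h$ that can occur on $S$. If $h\le0$, Steps 3 and 4 ignore the data. If $h\ge1$, then both datasets have size at least $h+L$ by (4.1). Theorem 3.2 and Lemma 4.2 show that Steps 3 and 4, with this cutoff, satisfy the $(\varepsilon/2,\delta/2)$ privacy inequality between $S$ and $S'$. The cutoff itself is $(\varepsilon/2,\delta/2)$-DP, so Lemma A.3 gives $(\varepsilon,\delta)$-DP. $\blacksquare$

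If $\mathcal B$ is interactive, apply the theorem to its transcript with each fixed analyst strategy. This is valid because the sampler does not depend on the strategy. Theorems 2.3 and 2.4 use small modifications of Algorithm 1 and are proved in Appendix B.

## 5 Equivalence of black-box evaluation and aggregation

To compare the two problems, we describe accuracy in a way that applies to both.

**Definition 5.1 (Task).** A *task* $\mathcal T$ is a family of pairs $(G,G^+)$ with $G\subseteq\mathcal Y$ and measurable $G^+\subseteq\Omega$.

- An aggregator *solves $\mathcal T$ with failure probability $\beta$* if, for each pair, its output lies in $G^+$ with probability at least $1-\beta$ whenever all its inputs lie in $G$.
- An evaluator of depth $\lambda$ *solves $\mathcal T$ with failure probability $\beta$* if the same conclusion holds whenever $f(N^{\downarrow}_\lambda(S))\subseteq G$.

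Let $m_{\mathcal T}(\varepsilon,\delta,\beta)$ be the least number of inputs of an $(\varepsilon,\delta)$-DP aggregator that solves $\mathcal T$. Let $\lambda_{\mathcal T}(\varepsilon,\delta,\beta)$ be the least depth at which, for every domain $\mathcal U$, an $(\varepsilon,\delta)$-DP evaluator solves $\mathcal T$. Either quantity is infinite if no such algorithm exists.

The task of [AAS26] consists of the pairs $(G,\operatorname{conv}G)$. In a statistical task there is one pair for each possible population. Then $G$ is the set of accurate non-private outputs, and $G^+$ is the set of acceptable releases.

**Theorem 5.2 (Equivalence).** *There is a constant $C$ such that, for every task $\mathcal T$ and all $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $\beta\in(0,1)$,*
$$m_{\mathcal T}(2\varepsilon,4\delta,\beta)-1\ \le\ \lambda_{\mathcal T}(\varepsilon,\delta,\beta)\ \le\ C\,\frac{\log k\,\log(1/\delta)}{\varepsilon^2}\;m_{\mathcal T}(1,\delta,\beta).$$

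The next theorem shows that the factors $m$, $\log k$ and $1/\varepsilon^2$ are needed simultaneously.

**Theorem 5.3 (Lower bound).** *There are constants $c,C>0$ such that the following holds. Suppose that*
$$0<\varepsilon\le c,\qquad m\ge\frac1{\varepsilon^2},\qquad k\ge m^C,\qquad 0\le\delta\le\frac{\varepsilon^2}{m\log k}.$$
*Then there is a task $\mathcal T$ with $|\mathcal Y|\le k$ for which*
$$m_{\mathcal T}(1,0,1/10)\le m\qquad\text{and}\qquad\lambda_{\mathcal T}(\varepsilon,\delta,9/10)\ge c\,\frac{m\log k}{\varepsilon^2}.$$

The lower bound uses a single function $f$, and it holds even if the evaluator knows $f$ completely. The hard datasets are exponentially large in the depth. Both theorems are proved in Appendix C.

## 6 Instantiations

The proofs for this section are in Appendix D.

### 6.1 Total variation stability

An algorithm is *$\rho$-stable in total variation* if it is $(0,\rho)$-DP. This notion is used, for example, in adaptive data analysis [BNS+16]. The standard way to make an arbitrary function $\rho$-stable is to run it on a random $\rho$ fraction of the data. Our sampler keeps all but a bounded number of records.

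**Theorem 6.1.** *For every $\rho\in(0,1)$ there is a $(0,\rho)$-DP evaluator of depth $\lambda=O(\log k/\rho^2)$ whose output always belongs to $f(N^{\downarrow}_\lambda(S))$. Conversely, if $\rho\le1/20$ and $k\ge\rho^{-C}$ for a sufficiently large constant $C$, then on some domain $\mathcal U$ every such evaluator has depth $\Omega(\log k/\rho^2)$.*

The upper bound is derived from Theorem 3.2. The lower bound therefore shows that the value of $L$ in that theorem is optimal up to a constant, for small $\eta$ and $k\ge\mathrm{poly}(1/\eta)$.

### 6.2 A dimension-free convex-hull guarantee

Exact membership in the convex hull requires depth $\Omega(d)$ in general. This follows from the aggregation lower bound of [BMNS19] and Theorem 5.2. A small relative error removes the explicit dependence on $d$.

**Corollary 6.2.** *Let $\mathcal Y\subseteq\mathbb R^d$, let $\varepsilon\in(0,1]$, and let $\alpha,\beta,\delta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-DP evaluator of depth*
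$$\lambda=O\!\left(\frac{\log k\,\log(k/\beta)\,\log(1/\delta)}{\alpha^3\varepsilon^2}\right)$$
*with the following guarantee. Let $K=f(N^{\downarrow}_\lambda(S))$. With probability at least $1-\beta$, the output is within Euclidean distance $\alpha\cdot\operatorname{diam}K$ of $\operatorname{conv}K$.*

No bound on the diameter is supplied to the evaluator. For example, suppose that $f$ returns $s$-sparse vectors whose entries have $b$ bits. The depth is then polynomial in $s$, $b$ and $\log d$.

### 6.3 Many adaptive questions about one model

Suppose that $f$ trains a model and the analyst wants to see many of its predictions or scores. Answering $Q$ questions by composing scalar evaluators gives a depth that grows as $\sqrt Q$. With private multiplicative weights [HR10] as the aggregator, the growth is logarithmic.

**Corollary 6.3.** *Let $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2)$. There is an interactive $(\varepsilon,\delta)$-DP evaluator of depth*
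$$\lambda=O\!\left(\frac{(\log k\,\log(1/\delta))^{3/2}}{\alpha^2\varepsilon^2}\,\log\frac{Q\log k}{\alpha\beta}\right)$$
*that answers $Q$ adaptively chosen queries $\phi:\mathcal Y\to[0,1]$. With probability at least $1-\beta$, every answer lies in*
$$\left[\min_{T\in N^{\downarrow}_\lambda(S)}\phi(f(T))-\alpha,\ \max_{T\in N^{\downarrow}_\lambda(S)}\phi(f(T))+\alpha\right].$$

### 6.4 Comparison with splitting the data

The comparison that [AAS26] make for convex hulls now holds for every task. Let $m=m_{\mathcal T}(1,\delta,\beta)$, fix a pair $(G,G^+)$, and suppose that $f(T)\in G$ for every $T\subseteq S$ with $|T|\ge h$. Sample-and-aggregate needs at least $m$ blocks of size $h$ to use this assumption. Theorem 2.2 needs only
$$|S|\ge h+O\!\left(\frac{m\log k\,\log(1/\delta)}{\varepsilon^2}\right).$$
For a fixed task and fixed privacy parameters, the fraction of the data spent on privacy tends to zero as $h$ grows. All our results also give user-level privacy if each user's data is treated as one record.

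## A Preliminaries

**Fact A.1 (Truncated Laplace [GDGK20]).** *For $\varepsilon_0>0$ and $\delta_0\in(0,1/2)$, let*
$$R(\varepsilon_0,\delta_0)=\frac1{\varepsilon_0}\log\left(1+\frac{e^{\varepsilon_0}-1}{2\delta_0}\right).$$
*Let $\mathrm{TLap}(\varepsilon_0,\delta_0)$ have density proportional to $e^{-\varepsilon_0|z|}$ on $[-R,R]$. Adding this noise to a statistic of sensitivity $1$ is $(\varepsilon_0,\delta_0)$-DP.*

**Fact A.2 (Exponential mechanism [MT07]).** *Given $J$ candidates with scores of sensitivity $1$, there is an $(\varepsilon_0,0)$-DP algorithm whose selected candidate has score within $2\log(J/\beta)/\varepsilon_0$ of the maximum with probability at least $1-\beta$.*

We use the following form of composition. The second stage needs to be private only for outcomes that the first stage can produce.

**Lemma A.3.** *Let $V$ be an $(\varepsilon_1,\delta_1)$-DP algorithm with countable range, and let $S,S'$ be neighbors. Let $g,g'$ be functions from this range to $[0,\mu]$. Suppose that $g(v)\le e^{\varepsilon_2}g'(v)+\delta_2$ on the support of $V(S)$. Then*
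$$\mathbb E\,g(V(S))\le e^{\varepsilon_1+\varepsilon_2}\,\mathbb E\,g'(V(S'))+\mu\delta_1+\delta_2.$$

*Proof.* Let $\psi=\min\{\mu,e^{\varepsilon_2}g'\}$. Then $g\le\psi+\delta_2$ on the support of $V(S)$. Integrating the privacy inequality over the events $\{\psi>t\}$, for $t\in[0,\mu]$, gives
$$\mathbb E\,\psi(V(S))\le e^{\varepsilon_1}\mathbb E\,\psi(V(S'))+\mu\delta_1.$$
Finally, use $\psi\le e^{\varepsilon_2}g'$. $\blacksquare$

In our applications, $g(v)$ and $g'(v)$ are the probabilities of an output event when the second stage is run with outcome $v$ on $S$ and on $S'$, respectively. We take $\mu=1$ unless stated otherwise.

## B Omitted proofs from Section 4

### Proof of Lemma 4.1

Let $x_i$ be the probability of $E$ when the first $i$ inputs are drawn from $p$ and the rest from $r$. Fix $i$, and let $g(y)$ be this probability when the $i$th input is set to $y$. Privacy gives $\max g\le e\min g+\delta$, where the extremes are taken over the supports of $p$ and $r$. Therefore
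$$x_i-x_{i-1}=\mathbb E_pg-\mathbb E_rg\le\tau(\max g-\min g)\le\tau\big((e-1)\min g+\delta\big)\le2\tau x_{i-1}+\tau\delta.$$
Iterating gives $x_m\le(1+2\tau)^m(x_0+m\tau\delta)$, which implies the claim. $\blacksquare$

### Proof of Lemma 4.2

Let $\kappa=H^2(p,q)$ and $a=8\log(4/\delta)/\varepsilon$. Then $a\ge1$, and the hypothesis implies
$$264\,ma\kappa\le\varepsilon.\tag{B.1}$$

We define an intermediate distribution $r$ by modifying $p$. On the set $A=\{y:p(y)>(1+1/a)q(y)\}$, lower $p(y)$ to $(1+1/a)q(y)$. Let $\tau$ be the total mass removed. Place this mass on points where $p<q$, without exceeding $q$. There is enough room because
$$\tau\le\sum_y(p(y)-q(y))_+=\sum_y(q(y)-p(y))_+.$$
The result has three properties: $\mathrm{TV}(p,r)=\tau$, each $r(y)$ lies between $p(y)$ and $q(y)$, and $r\le(1+1/a)q$.

*From $p$ to $r$.* At every point of $A$,
$$\frac{p-q}{(\sqrt p-\sqrt q)^2}=\frac{\sqrt p+\sqrt q}{\sqrt p-\sqrt q}\le\frac{\sqrt{1+1/a}+1}{\sqrt{1+1/a}-1}=a\left(\sqrt{1+1/a}+1\right)^2\le6a.$$
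Hence $\tau\le\sum_A(p-q)\le12a\kappa$, and (B.1) gives $m\tau\le\varepsilon/22$. By Lemma 4.1,
$$P_p(E)\le e^{\varepsilon/11}\left(P_r(E)+\delta/22\right).\tag{B.2}$$

*From $r$ to $q$.* On the support of $q$, write $r/q=1+u$. Then $u\in[-1,1/a]$ and $\mathbb E_qu=0$. Since $r\le2q$ and $r$ lies between $p$ and $q$,
$$\mathbb E_qu^2=\sum_{q>0}(\sqrt r-\sqrt q)^2\,\frac{(\sqrt r+\sqrt q)^2}{q}\le6\sum(\sqrt p-\sqrt q)^2=12\kappa.$$
On $[-1,1/a]$, the second derivative of $(1+u)^{a+1}$ is at most $2ea^2$. Thus
$$(1+u)^{a+1}\le1+(a+1)u+ea^2u^2,$$
and so
$$\mathbb E_r(r/q)^a=\mathbb E_q(1+u)^{a+1}\le\exp(33a^2\kappa).$$

Draw $y_1,\dots,y_m$ independently from $r$, and let $\Lambda=\prod_ir(y_i)/q(y_i)$. By Markov's inequality applied to $\Lambda^a$, and by (B.1),
$$\Pr[\Lambda>e^{\varepsilon/4}]\le\exp\left(33ma^2\kappa-a\varepsilon/4\right)\le e^{-a\varepsilon/8}=\delta/4.$$
It follows that $P_r(E)\le e^{\varepsilon/4}P_q(E)+\delta/4$. Substituting into (B.2),
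$$P_p(E)\le e^{\varepsilon/11+\varepsilon/4}P_q(E)+e^{1/11}\left(\tfrac14+\tfrac1{22}\right)\delta\le e^{\varepsilon/2}P_q(E)+\delta/2.\qquad\blacksquare$$

### Proof of Theorem 2.3

Let $\mathcal A_0$ be Algorithm 1 with
$$\eta=\frac{\varepsilon^2}{64m^2},\qquad\varepsilon_0=\frac\varepsilon2,\qquad\delta_0=\frac{\beta\varepsilon e^{-m}}4.$$
Here $R=O((m+\log(1/\beta))/\varepsilon)$, so (4.1) gives the stated depth.

As in [AAS26], we absorb the additive privacy error by mixing in an output that ignores the data. Let $P_0$ be the law of $\mathcal B$ on a fixed public tuple. The evaluator $\mathcal A$ samples from $P_0$ with probability $\beta$ and otherwise runs $\mathcal A_0$.

Fix neighbors $S,S'$ and an event $E$. For each positive cutoff $h$ that can occur on $S$, Theorem 3.2 gives
$$\mathrm{TV}(p_{h,S},p_{h,S'})\le2\sqrt\eta=\frac{\varepsilon}{4m}.$$
By Lemma 4.1, Steps 3 and 4 then satisfy the $(\varepsilon/2,0)$ privacy inequality. For $h\le0$ they ignore the data.

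By group privacy, $\mathcal B$ gives $E$ probability at most $\mu=e^mP_0(E)$ on every tuple. Lemma A.3 with this $\mu$ yields
$$\Pr[\mathcal A_0(S)\in E]\le e^\varepsilon\Pr[\mathcal A_0(S')\in E]+\delta_0e^mP_0(E).$$
Consequently,
$$\Pr[\mathcal A(S)\in E]-e^\varepsilon\Pr[\mathcal A(S')\in E]\le\big(\delta_0e^m-\beta(e^\varepsilon-1)\big)P_0(E)\le0.\qquad\blacksquare$$

### Proof of Theorem 2.4

We add a propose-test-release step [DL09]. Let $\eta$ and $L$ be as in the proof of Theorem 2.2. For $h\ge1$, define
$$t_h(S)=\min\{|S\setminus T|:\ T\subseteq S,\ |K_h(T)|\le k\}.$$
If $S'$ is $S$ with one record added, then $t_h(S)\le t_h(S')\le t_h(S)+1$. The first inequality follows by intersecting a minimizer for $S'$ with $S$. The second follows by reusing a minimizer for $S$.

*The modified sampler.* Set
$$R=R(\varepsilon/4,\delta/4),\qquad t=\lceil2R\rceil+1,\qquad h'=h+t+1.$$
In Definition 3.1, use finitely supported weights and the constraints
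$$w(K_h(T))\ge b_{|T|-h'}\qquad\text{for all }T\subseteq S\text{ with }|T|\ge h'.$$
The minimizer is again supported on the finite set $K_h(S)$.

We claim that the conclusion of Theorem 3.2 holds whenever the smaller dataset $S$ satisfies $t_h(S)\le t$ and $|S|\ge h'+t+L$. Let $T_0$ attain $t_h(S)$, and put $Y_0=K_h(T_0)$, so that $|Y_0|\le k$. We check the three steps of that proof.

- Step 1 is unchanged.
- Every $T\subseteq S'$ with $|T|\ge h'$ satisfies $|T\cap T_0|\ge h'-(t+1)=h$. Hence $K_h(T)$ meets $Y_0$. Step 2 therefore holds with the indicator of $Y_0$ in place of $\mathbf 1$.
- Since $|T_0|\ge h'+L$, we have $w_S(Y_0)\ge b_L\ge k$. Thus $\|w_S\|\ge\sqrt k\ge\|\mathbf 1_{Y_0}\|$, which is what Step 3 needs.

*The evaluator.* Draw independent $Z,Z'\sim\mathrm{TLap}(\varepsilon/4,\delta/4)$ and set
$$h=\lfloor|S|+Z-R\rfloor-L-2t-2.$$
If $h\le0$, run $\mathcal B$ on $m$ copies of $f(\emptyset)$. Otherwise, return $\bot$ if $t_h(S)+Z'>R$. In the remaining case, run $\mathcal B$ on $m$ independent draws from the modified sampler.

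The depth is $\lambda=\lceil L+2t+2R+3\rceil$, which has the stated order. If $|f(N^{\downarrow}_\lambda(S))|\le k$, then $t_h(S)=0$ and the test always passes.

The cutoff and the test outcome together are $(\varepsilon/2,\delta/2)$-DP. If the test can pass on $S$ with cutoff $h$, then $t_h(S)\le2R$ and $|S|\ge h'+t+L+1$. So $S$ and all its neighbors satisfy the hypotheses of the claim. Lemmas 4.2 and A.3 now give $(\varepsilon,\delta)$-DP. $\blacksquare$

## C Omitted proofs from Section 5

### Proof of Theorem 5.2

An evaluator that always runs $\mathcal B$ solves every task that $\mathcal B$ solves, with the same failure probability. The upper bound thus follows from Theorem 2.2.

The lower bound follows a reduction used in [LRSS25]. Take an evaluator of depth $\lambda$ on the domain $\mathcal U=\mathcal Y$. Let $f$ return the least record of a nonempty dataset under a fixed order. Given $\lambda+1$ inputs, run the evaluator on the multiset $S$ that they form.

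Every member of $N^{\downarrow}_\lambda(S)$ is nonempty, so each value in $f(N^{\downarrow}_\lambda(S))$ is one of the inputs. The resulting aggregator therefore solves the task. Replacing an input amounts to one deletion and one addition, so the aggregator is $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP. Finally, $1+e^\varepsilon\le4$. $\blacksquare$

### The hard function

For a matrix $x\in\{\pm1\}^{M\times N}$, let $x_j$ denote its $j$th row.

**Lemma C.1.** *There is a constant $C_0$ such that the following holds. Let $M\ge1$, $\gamma\in(0,1/4]$ and $k\ge(M/\gamma)^{C_0}$. Put*
$$N=2\left\lfloor\frac{\log k}{32\gamma^2}\right\rfloor,\qquad D=MN.$$
*There are a set $\mathcal Y\subseteq[M]\times\{\pm1\}^N$ of size at most $k$, a domain $\mathcal U$, a function $f:\mathcal U^*\to\mathcal Y$, and datasets $S_x,S_x^-$ for $x\in\{\pm1\}^{M\times N}$, such that:*

1. *$S_x$ and $S_x^-$ are neighbors.*
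2. *If $x$ and $x'$ differ in one entry, then $S_x$ and $S_{x'}$ have a common neighbor.*
3. *$f(N^{\downarrow}_{D/2}(S_x^-))\subseteq G_x$, where $G_x=\{(j,z)\in\mathcal Y:\langle z,x_j\rangle\ge\gamma N\}$.*

*Proof.* We have $k\ge4^{C_0}$ and $M/\gamma^2\le k^{2/C_0}$. For sufficiently large $C_0$, it follows that
$$\frac{\log k}{32}\le\gamma^2N\le\frac{\log k}{16},\qquad4\le2D\le k^{1/64}.\tag{C.1}$$

*A small code.* Call a list of $D$ strings in $\{\pm1\}^N$, with repetitions allowed, *compatible* if all its strings agree on some set of $N/2$ positions. Say that $z\in\{\pm1\}^N$ *serves* the list if its inner product with every string in the list is at least $\gamma N$. We construct a small set that contains a serving string for every compatible list.

Fix a compatible list. Draw $z$ from the product distribution $\nu$ defined as follows. On each of the $N/2$ common positions, the mean of $z_i$ is $4\gamma$ times the common sign. On the other positions, the mean is $0$.

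The inner product of $z$ with each string in the list has mean $2\gamma N$. By Hoeffding's inequality, it is below $\gamma N$ with probability at most $e^{-\gamma^2N/2}\le1/(2D)$. Hence the set $E$ of serving strings has $\nu(E)\ge1/2$.

Let $\pi$ be the uniform distribution on $\{\pm1\}^N$. By Cauchy–Schwarz and (C.1),
$$\frac14\le\nu(E)^2\le\pi(E)\,\mathbb E_\pi\left[(\nu/\pi)^2\right]=\pi(E)(1+16\gamma^2)^{N/2}\le\pi(E)\sqrt k.$$
So $\lceil4\sqrt k\,ND\rceil$ independent uniform strings all miss $E$ with probability at most $e^{-ND}$. There are at most $2^{ND}$ lists. Hence some set $\mathcal C$ of at most $\lceil4\sqrt k\,ND\rceil$ strings contains a serving string for every compatible list.

Set $\mathcal Y=[M]\times\mathcal C$. By (C.1), $|\mathcal Y|\le5\sqrt k\,D^2\le k$.

*The datasets.* The domain $\mathcal U$ contains a *bit record* $(j,i,\sigma)$ for each $j\in[M]$, $i\in[N]$ and $\sigma\in\{\pm1\}$. It also contains one *token* for each matrix in $\{\pm1\}^{M\times N}$.

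Let $S_x$ consist of all the tokens and the $D$ bit records $(j,i,x_{ji})$. Let $S_x^-$ be $S_x$ without the token of $x$. Properties 1 and 2 are immediate.

*The function.* For a dataset $T$, let
$$X(T)=\{x:\ T\in N^{\downarrow}_{D/2}(S_x^-)\}.$$
If $X(T)$ is empty, define $f(T)$ arbitrarily. Otherwise, $T$ lacks at most $D/2+1\le D$ tokens. It lacks the token of every $x\in X(T)$, so $|X(T)|\le D$.

Moreover, $T$ contains at least $D/2$ bit records, all in distinct positions. Some row $j$ therefore has at least $N/2$ of them. Every $x\in X(T)$ agrees with these records, so the rows $x_j$ for $x\in X(T)$, padded by repetition, form a compatible list. Choose $z\in\mathcal C$ that serves this list and set $f(T)=(j,z)$. Then $f(T)\in G_x$ for every $x\in X(T)$, which is Property 3. $\blacksquare$

### Proof of Theorem 5.3

Apply Lemma C.1 with $M=m$ and $\gamma=5\cdot10^4\,\varepsilon$. For small enough $c$ we have $\gamma\le1/4$. Since $M/\gamma\le m^{3/2}$, a large enough $C$ ensures the hypothesis on $k$. By (C.1), it also ensures $N\ge1/\varepsilon^2$.

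Let $\Omega=\mathbb R^{M\times N}$, with entrywise norms and inner product. Define
$$\|\omega\|_*=\varepsilon\|\omega\|_1+\|\omega\|_2,\qquad G_x^+=\{\omega:\ \langle\omega,x\rangle>100\|\omega\|_*\}.$$
The task $\mathcal T$ consists of the pairs $(G_x,G_x^+)$.

**The aggregator.** Let the inputs be $(j_t,z_t)$ for $t\in[m]$, and let $n_j$ be the number of inputs with $j_t=j$. All Laplace variables below are independent and have scale $4$.

1. For each row $j$, draw a Laplace variable $\xi_j$ and set $r_j=\max\{1,\lceil n_j+\xi_j\rceil\}$.
2. Start from $\omega=0$. In each row $j$, make $r_j$ independent *probes*. A probe chooses $i\in[N]$ uniformly, draws a Laplace variable $\zeta$, and adds the value $\zeta+\frac1{r_j}\sum_{t:j_t=j}z_{t,i}$ to $\omega_{ji}$.
3. Return $\omega$.

Replacing one input changes $(n_j)_j$ by at most $2$ in $\ell_1$. Given the $r_j$ and the probe positions, it also changes the vector of noiseless probe values by at most $2$ in $\ell_1$. Steps 1 and 2 are therefore each $(1/2,0)$-DP, and the aggregator is $(1,0)$-DP.

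We now analyze its accuracy. A Laplace variable of scale $4$ has first absolute moment $4$ and second moment $32$. Hence $\mathbb Er_j\le n_j+5$ and $\mathbb E\sum_jr_j\le6m$. Each noiseless probe value in row $j$ has magnitude at most $n_j/r_j$, so
$$\mathbb E\|\omega\|_1\le m+4\cdot6m=25m.$$
Since $n_j\le r_j+|\xi_j|$ and $r_j\ge1$, we have $n_j^2/r_j\le2r_j+2\xi_j^2$. The expected sum of squares of all probe values is therefore at most
$$\mathbb E\sum_j\left(\frac{n_j^2}{r_j}+32r_j\right)\le12m+64m+192m\le300m.$$

Given $(r_j)_j$, the probes are independent. The conditional mean of $\omega$ is the matrix $\bar\omega$ with entries
$$\bar\omega_{ji}=\frac1N\sum_{t:j_t=j}z_{t,i},$$
which does not depend on $(r_j)_j$. It follows that, for every $x$,
$$\mathbb E\|\omega-\bar\omega\|_2^2\le300m,\qquad\mathbb E\langle\omega-\bar\omega,x\rangle^2\le300m.$$
We also have $\|\bar\omega\|_2\le m/\sqrt N\le\varepsilon m$, and $m\ge1/\varepsilon^2$ gives $\sqrt{300m}\le18\varepsilon m$. Thus
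$$\mathbb E\|\omega\|_*\le44\varepsilon m,\qquad\mathbb E|\langle\omega-\bar\omega,x\rangle|\le18\varepsilon m.$$

If all inputs lie in $G_x$, then $\langle\bar\omega,x\rangle\ge\gamma m$. In that case $\omega\notin G_x^+$ implies
$$100\|\omega\|_*+|\langle\omega-\bar\omega,x\rangle|\ge\gamma m.$$
By Markov's inequality, this has probability at most $4418\varepsilon/\gamma<1/10$. Hence $m_{\mathcal T}(1,0,1/10)\le m$.

**The lower bound for evaluators.** Let $\mathcal A$ be any $(\varepsilon,\delta)$-DP algorithm with outputs in $\Omega$. Draw $x$ uniformly and let $\omega=\mathcal A(S_x)$. We bound the posterior bias of the bits one at a time, as in privacy auditing [SNJ23].

List the entries of $x$ as $x^{(1)},\dots,x^{(D)}$, and set
$$\mu_a=\mathbb E\left[x^{(a)}\mid\omega,x^{(1)},\dots,x^{(a-1)}\right].$$
Let $P_\pm$ be the law of $(\omega,x^{(1)},\dots,x^{(a-1)})$ given $x^{(a)}=\pm1$. By Property 2 of Lemma C.1,
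$$P_\pm(E)\le e^{2\varepsilon}P_\mp(E)+(1+e^\varepsilon)\delta$$
for every event $E$.

Take $E=\{\mu_a>\varepsilon\}$. Using $(1-\varepsilon)e^{2\varepsilon}\le1+\varepsilon$ and $(1-\varepsilon)(1+e^\varepsilon)\le2$, we get
$$\mathbb E(\mu_a-\varepsilon)_+=\tfrac12\big((1-\varepsilon)P_+(E)-(1+\varepsilon)P_-(E)\big)\le\delta.$$
The same argument applies to $-\mu_a$, so $\mathbb E(|\mu_a|-\varepsilon)_+\le2\delta$.

Let $v=\omega/\|\omega\|_*$, with $v=0$ if $\omega=0$. Its entries satisfy $|v_a|\le1$. Given $\omega$, the variables $x^{(a)}-\mu_a$ are martingale differences of variance at most $1$. Therefore
$$
\begin{aligned}
\mathbb E|\langle v,x\rangle|&\le\mathbb E\sum_a|v_a||\mu_a|+\mathbb E\Big|\sum_av_a\big(x^{(a)}-\mu_a\big)\Big|\\
&\le\varepsilon\,\mathbb E\|v\|_1+2D\delta+\mathbb E\|v\|_2\\
&\le1+2D\delta\le2.
\end{aligned}
$$
The last step uses $D\le m\log k/(16\gamma^2)$ and the hypothesis on $\delta$.

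By Markov's inequality, some $x$ satisfies $\Pr[\mathcal A(S_x)\in G_x^+]\le1/50$. Property 1 then gives
$$\Pr[\mathcal A(S_x^-)\in G_x^+]\le e^\varepsilon/50+\delta<1/10.$$
By Property 3, no $(\varepsilon,\delta)$-DP evaluator of depth at most $D/2$ solves $\mathcal T$ with failure probability $9/10$. Finally, $D/2\ge m\log k/(64\gamma^2)\ge c\,m\log k/\varepsilon^2$ for small enough $c$. $\blacksquare$

## D Omitted proofs from Section 6

### Proof of Theorem 6.1

*Upper bound.* Take $\eta=\rho^2/16$, and let $L$ be as in Theorem 3.2. Draw $U$ uniformly from $\{1,\dots,\lceil2/\rho\rceil\}$ and set $h=|S|-L-U$. Return $f(\emptyset)$ if $h\le0$, and otherwise return one draw from $p_{h,S}$.

The cutoff is $(0,\rho/2)$-DP. For each cutoff that can occur, Theorem 3.2 bounds the total variation distance between neighbors by $2\sqrt\eta=\rho/2$. Lemma A.3 gives $(0,\rho)$-DP. The depth is $L+\lceil2/\rho\rceil=O(\log k/\rho^2)$.

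*Lower bound.* Apply Lemma C.1 with $M=1$ and $\gamma=5\rho$, and identify the output $(1,z)$ with $z$. Suppose that the depth is at most $N/2$.

On $S_x^-$, the output always satisfies $\langle z,x\rangle\ge\gamma N$. Since $\langle z,x\rangle/N\in[-1,1]$, the output on the neighbor $S_x$ satisfies
$$\mathbb E\langle z,x\rangle/N\ge\gamma-2\rho=3\rho.$$
On the other hand, flipping $x_i$ changes the output law on $S_x$ by at most $2\rho$ in total variation. It therefore changes $\mathbb Ez_i$ by at most $4\rho$. For uniform $x$, this gives $\mathbb E[z_ix_i]\le2\rho$ for every $i$, a contradiction. Hence the depth exceeds $N/2=\Omega(\log k/\rho^2)$. $\blacksquare$

### Proof of Corollary 6.2

Let $s=\lceil4/\alpha^2\rceil$ and
$$m=\left\lceil\frac{64}\alpha\log\frac{2k^s}\beta\right\rceil=O\!\left(\frac{\log(k/\beta)}{\alpha^3}\right).$$
We construct a $(1,0)$-DP aggregator for inputs $y_1,\dots,y_m$. It selects a ball as in [NSV16], and then an approximate mean as in [BLR08]. Each selection uses Fact A.2 with privacy parameter $1/2$ and failure probability $\beta/2$.

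*Selecting a ball.* The candidates are the at most $k^2$ closed balls with a center $c\in\mathcal Y$ and a radius $r=\|c-c'\|$ for some $c'\in\mathcal Y$. Let $n(c,r)$ be the number of inputs in such a ball. Let $n^\circ(r)$ be the largest number of inputs in an open ball of radius $r$ centered at a point of $\mathcal Y$. We use the score
$$\min\{n(c,r),\ m-n^\circ(r)\},$$
which has sensitivity $1$.

Among the candidates containing at least $m/2$ inputs, take one of least radius. Its score is at least $m/2$, because an open ball of that radius with $m/2$ inputs could be shrunk to a smaller candidate. So, with probability at least $1-\beta/2$, the selected ball has score at least $m/4$.

Assume that this happens. The ball then contains $n\ge m/4$ inputs. Its radius $r$ is at most the diameter of the inputs, since otherwise $n^\circ(r)=m$. If $r=0$, the aggregator returns the center, which is one of the inputs.

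*Selecting a mean.* Otherwise, the candidates are the at most $k^s$ averages $v$ of $s$ points of $\mathcal Y$ in the ball. We use the score
$$-\frac1{2r}\Big\|\sum_{i:\ y_i\text{ in the ball}}(y_i-v)\Big\|=-\frac{n\|\bar y-v\|}{2r},$$
where $\bar y$ is the mean of the inputs in the ball. This score has sensitivity $1$.

The average of $s$ independent random inputs from the ball has mean squared distance at most $r^2/s$ from $\bar y$. Hence some candidate is within $\alpha r/2$ of $\bar y$. With probability at least $1-\beta/2$, the selected candidate satisfies
$$\|v-\bar y\|\le\frac{\alpha r}2+\frac{2r}n\cdot4\log\frac{2k^s}\beta\le\alpha r.$$

The point $\bar y$ lies in the convex hull of the inputs, and $r$ is at most their diameter. Theorem 2.2 supplies inputs from $K$, which proves the corollary. $\blacksquare$

### Proof of Corollary 6.3

We use the following guarantee of private multiplicative weights ([HR10]; see [DR14, Section 4.2]). Over a universe $\mathcal Y$ of size $k$, there is an interactive $(1,\delta)$-DP mechanism with
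$$m=O\!\left(\frac{\sqrt{\log k\,\log(1/\delta)}}{\alpha^2}\,\log\frac{Q\log k}{\alpha\beta}\right)$$
inputs that answers $Q$ adaptive queries $\phi:\mathcal Y\to[0,1]$. With probability at least $1-\beta$, every answer is within $\alpha$ of $\frac1m\sum_i\phi(y_i)$.

Run this mechanism using the interactive form of Theorem 2.2. Each $y_i$ belongs to $f(N^{\downarrow}_\lambda(S))$, so every such average lies between the minimum and the maximum of $\phi\circ f$ on $N^{\downarrow}_\lambda(S)$. $\blacksquare$
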